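# Robust Behaviourally Correct Learning of Recursive Languages inside Turing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class is learned robustly inside a Turing degree if one machine learns it with every oracle of that degree. Kaufmann and Stephan proved that no degree helps to learn recursive functions in the limit in this way. The present work examines how far their theorem extends. It remains true for behaviourally correct learning of functions with a fixed number of anomalies, and for explanatory learning of languages from positive data. It is false for behaviourally correct learning from positive data.

For this last criterion and classes of recursive languages, the helpful degrees are determined exactly. A degree helps iff one function recursive in the halting problem $K$ dominates all functions which the degree computes, and the index set of the $\Pi^0_1(K)$ classes meeting the degree is not $\Sigma^0_3$. Some degree below $\mathbf 0''$ helps, but no degree comparable with $\mathbf 0'$ does.

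In the same setting, the learning powers of the Turing degrees, ordered by inclusion, are isomorphic to the enumeration degrees above that of a $\Pi^0_2$-complete set. If a subclass of a uniformly recursive family satisfies Angluin's tell-tale condition, then it is robustly learnable inside some degree.

## 1 Introduction

In Gold's model [7] a learner reads more and more data about a function or language and conjectures programs for it. Kaufmann and Stephan [10] supply the learner with an oracle about which only a specification is known. Their first main result, Theorem 2.1, concerns the specification "the oracle has degree $\mathbf a$". It says that this specification is worthless for explanatory learning and for prediction of recursive functions, whether $\mathbf a$ is a Turing degree or only an m-degree. The reason is that misleading finite blocks can be inserted into an oracle without changing its degree.

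One might expect this argument to apply to all the usual criteria. The main result below is that it fails when languages are learned from positive data and the conjectures have to converge only semantically. A Turing degree can then convey an arbitrary set to the learner. The effect is not monotone: a degree may help although a larger one does not.

Two further lines of research are close to this work. The first studies learning with one fixed oracle. Fortnow et al. [6] investigated the trivial and omniscient oracles for function learning, and Jain and Sharma [8] showed that language identification has no maximal inference degree. Stephan and Terwijn [14] constructed universal text-learners which receive a set of indices for the class to be learned. In these settings the learner knows how the information is coded in the oracle. Here it does not.

The second line starts with Angluin's tell-tale condition [1]: every language $L$ of the class has a finite subset $F$ such that no $L'$ in the class satisfies $F\subseteq L'\subsetneq L$. The condition is necessary even for nonrecursive learners. Baliga, Case and Jain [2] proved that it suffices for behaviourally correct learning of a uniformly recursive family. For arbitrary subclasses of such families it does not suffice. Theorem 5.4 shows that a suitable Turing degree always closes this gap.

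Unexplained recursion theoretic notions are as in Soare [13]. $W_e$ is the $e$-th r.e. set, $\Phi_e$ is the $e$-th Turing functional, and $\mathrm{Tot}$ is the set of indices of total recursive functions. Sets are identified with binary sequences, $B|n$ is the prefix of length $n$, and $\preceq$ is the prefix relation. The $z$-th column of $\mathbb N$ is $N_z=\{\langle z,y\rangle:y\in\mathbb N\}$.

An enumeration operator $E$ is an r.e. set of axioms $(x,F)$ with $F$ finite, and $E(Y)=\{x:(\exists F\subseteq Y)\,[(x,F)\in E]\}$. One writes $X\le_e Y$ if $X=E(Y)$ for some $E$. Note that $X\le_e\mathrm{Tot}$ iff $X$ is $\Sigma^0_3$.

**Texts:** A text for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The set of numbers in a string $\tau$ is $\mathrm{cont}(\tau)$. The string is *over* $L$ if $\mathrm{cont}(\tau)\subseteq L$.

**Learning Languages (Ex, Bc):** A machine Bc-learns $L$ if, on every text for $L$, almost all of its outputs $e$ satisfy $W_e=L$ [4]. It Ex-learns $L$ if in addition the outputs converge on each such text. The conjectured programs never have access to the oracle.

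**Learning Functions ($\mathrm{Bc}^n$):** A machine $\mathrm{Bc}^n$-learns a recursive function $f$ if almost all of its outputs on $f(0),f(1),\dots$ are programs which are wrong or undefined on at most $n$ arguments [5].

**Learning inside a Degree:** For a Turing degree $\mathbf a$, let $\mathrm{Bc}[\mathbf a]$ consist of all classes $S$ of *recursive* languages for which one machine $M$ Bc-learns every $L\in S$ with every oracle $B\in\mathbf a$. Thus $\mathrm{Bc}[\mathbf 0]$ is learning without an oracle, and it is contained in each $\mathrm{Bc}[\mathbf a]$. The degree $\mathbf a$ *helps* if $\mathrm{Bc}[\mathbf a]\ne\mathrm{Bc}[\mathbf 0]$.

**Bounded Degrees:** A degree $\mathbf a$ is *$K$-bounded* if there is a function $d\le_T K$ such that every $\mathbf a$-recursive function $g$ satisfies $g(n)\le d(n)$ for almost all $n$. The degree $\mathbf 0$ is $K$-bounded.

**Profile:** Let $P_e$ be the class of all sets having no prefix in $W^K_e$, where $W_e^K$ is read as a set of binary strings. These are the $\Pi^0_1(K)$ classes, called *$K$-closed* below. The *profile* of $\mathbf a$ is
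$$\Theta(\mathbf a)=\{e:P_e\text{ contains a set of degree }\mathbf a\}.$$
Always $\mathrm{Tot}\le_e\Theta(\mathbf a)$. Indeed, the class which contains all sets if $i\in\mathrm{Tot}$ and is empty otherwise is $K$-closed uniformly in $i$. The profile plays a role similar to that of existential types in Knight's description of the sets enumerable in all copies of a structure [12].

The main results are the following.

- A degree $\mathbf a$ helps iff it is $K$-bounded and $\Theta(\mathbf a)$ is not $\Sigma^0_3$ (Theorem 4.4).
- For $K$-bounded degrees, $\mathrm{Bc}[\mathbf a]\subseteq\mathrm{Bc}[\mathbf b]$ iff $\Theta(\mathbf a)\le_e\Theta(\mathbf b)$ (Theorem 4.3).
- For every set $Z$, some $K$-bounded degree has a profile enumeration equivalent to $Z\oplus\mathrm{Tot}$ (Theorem 5.3).

Section 2 treats the criteria to which the theorem of Kaufmann and Stephan does extend. Section 3 proves lower bounds on the information which a degree must carry, Section 4 gives a matching learner, and Section 5 constructs the degrees.

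## 2 Criteria for which Degrees are Useless

By delaying its outputs, a learner $M$ can be assumed to be total for all oracles and to query only numbers below $|\tau|$ on input $\tau$. A *pair* $p=(\beta,\tau)$ consists of a binary string $\beta$ and a data string $\tau$ of the same length. Write $M(p)=M^\beta(\tau)$ and $H(p)=W_{M(p)}$. Pairs are extended componentwise, and $p$ is over $L$ if $\tau$ is.

A set $V$ of pairs over $L$ is *dense above* $p$ if every extension of $p$ over $L$ has an extension in $V$. It is *dense* if it is dense above the empty pair. The first lemma is the insertion argument of [10, Theorem 2.1], adapted to texts.

**Lemma 2.1** *Let $L$ be r.e., let $p$ be a pair over $L$, and let $V$ be an r.e. set of pairs over $L$ which is dense above $p$. For every $A$ there are $B\equiv_T A$ and a text $T$ for $L$ such that $(B,T)$ extends $p$ and $(B|n,T|n)\in V$ for infinitely many $n$. If $A$ is nonrecursive, then $B\equiv_m A$.*

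**Proof** Fix a recursive text $u$ for $L$. At stage $s$ there are pairs $p_\nu$ of equal length, one for each $\nu\in\{0,1\}^s$. At stage $0$ the only pair is $p$.

Treat these pairs in turn. Extend the current pair to a member of $V$, and extend all others by the same oracle bits and by symbols $\#$. Afterwards obtain $p_{\nu a}$ from the extended $p_\nu$ by appending the oracle bit $a$ and the symbol $u(s)$.

Let $(B,T)$ be the limit of the $p_{A|s}$. It passes through $V$ at every stage. The set $B$ carries the bits of $A$ on a recursive increasing sequence of positions and is recursive elsewhere, which gives the equivalences. ∎

For $L=\emptyset$ the lemma is a statement about binary strings alone. This case is used in the next proof.

**Theorem 2.2** *Let $n\in\mathbb N$. If one machine $\mathrm{Bc}^n$-learns a class $S$ of recursive functions with every oracle in the m-degree of $A$, then $S$ is $\mathrm{Bc}^n$-learnable without an oracle.*

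**Proof** Let $M$ be the machine, assume that $A$ is nonrecursive, and let $f\in S$. For a binary string $\beta$, let $\psi_\beta$ be the partial function conjectured by $M^\beta$ on the first $|\beta|$ values of $f$. A *mistake* of $\beta$ is an $x$ with $\psi_\beta(x)\downarrow\ne f(x)$. The set $V_j$ of strings with at least $j$ mistakes is r.e. Call $\sigma$ *$j$-safe* if no $\beta\succeq\sigma$ has more than $j$ mistakes.

By Lemma 2.1, $V_{n+1}$ is not dense. So there is a first $n$-safe string $\sigma_n$ in a fixed enumeration. As long as $j>0$ and $\sigma_j$ has a $(j-1)$-safe extension, let $\sigma_{j-1}$ be the first one. Let $\sigma_k$ be the last string so defined. Then $V_k$ is dense above $\sigma_k$. By Lemma 2.1 and the success of $M$, some $\beta^*\succeq\sigma_k$ has exactly $k$ mistakes and has $\psi_{\beta^*}$ defined almost everywhere.

After reading $m$ values, the new learner regards a mistake $x$ of $\beta$ as *visible* if $|\beta|\le m$, $x<m$ and $\psi_\beta(x)$ converges within $m$ steps. It defines $\sigma^m_n\preceq\dots\preceq\sigma^m_0$ as above, counting only visible mistakes. All these strings exist, since long strings have no visible mistakes. For $j\ge k$ they converge to $\sigma_j$.

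Let $Y_j$ contain the $\beta\succeq\sigma^m_j$ of length at most $m$ with exactly $j$ visible mistakes. The learner conjectures the following function $\theta$. Below $m$ it copies the data. For $x=m,m+1,\dots$ in turn, it searches for $j\le n$ and $\beta\in Y_j$ such that $\psi_\beta$ is defined on $[m,x]$ and differs from $\theta$ at no more than $j$ places of $[m,x)$. It then sets $\theta(x)=\psi_\beta(x)$.

Let $m$ be large. For $j\ge k$, the members of $Y_j$ have no mistakes from $m$ on. For $j<k$ they extend $\sigma_k$, so they have at most $k-j$ such mistakes. A wrong value $\theta(x)$ is therefore copied from some $Y_j$ with $j<k$, and then $\theta$ has at most $j+(k-j)=k$ wrong values up to $x$. Hence $\theta$ has at most $k\le n$ wrong values altogether. Finally, $\beta^*\in Y_k$ and $\psi_{\beta^*}$ equals $f$ from $m$ on. So every search succeeds and $\theta$ is total. ∎

**Theorem 2.3** *If one machine Ex-learns a class $S$ of r.e. languages from text with every oracle in the m-degree of $A$, then $S$ is Ex-learnable from text without an oracle.*

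**Proof** The argument follows [10]. Assume that $A$ is nonrecursive and let $L\in S$. By Lemma 2.1, the pairs over $L$ at which the machine $M$ has just changed its output are not dense. So some $p$ over $L$ is *stable*, meaning that $M(q)=M(p)$ for all $q\succeq p$ over $L$. Every stable $p$ satisfies $H(p)=L$, because it extends to a finite variant of $A$ and a text for $L$.

On input $\tau$, output $M(p)$ for the first $p$ over $\mathrm{cont}(\tau)$ such that $M(q)=M(p)$ for all $q\succeq p$ over $\mathrm{cont}(\tau)$ of length at most $|\tau|$. On a text for $L$ this choice converges to the first stable pair. ∎

From now on, all degrees are Turing degrees and the criterion is Bc-learning from text.

## 3 Envelopes and Tell-Tales

A robust learner yields two objects. The first supplies conjectures which are large enough, and it does not depend on the degree. The second serves to reject conjectures which are too large.

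**Definition 3.1** An *envelope system* for $S$ is a uniformly r.e. sequence of enumeration operators $E_j$ together with a recursive sequence of canonically given finite sets $F_j$, such that for every $L\in S$:

(E1) if $F_j\subseteq L$, then $L\subseteq E_j(D)$ for some finite $D\subseteq L$;

(E2) there is a $j$ with $F_j\subseteq L$ and $E_j(L)\subseteq L$.

A *tell-tale relation* for $S$ is a set $R$ of tuples $(i,F)$, with $F$ finite, such that:

(T1) for every $L\in S$ there is $(i,F)\in R$ with $F\subseteq W_i=L$;

(T2) if $(i,F)\in R$, $L\in S$ and $F\subseteq L\subseteq W_i$, then $L=W_i$.

A class of r.e. languages has a tell-tale relation iff it satisfies Angluin's condition. The question is how hard such a relation is to enumerate.

**Theorem 3.2** *Every $S\in\mathrm{Bc}[\mathbf a]$ has an envelope system and a tell-tale relation $R\le_e\Theta(\mathbf a)$.*

**Proof** Let $M$ be the learner. The envelope system is indexed by pairs. For $p=(\beta,\tau)$ put
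$$F_p=\mathrm{cont}(\tau),\qquad E_p(X)=\bigcup\{H(q):q\succeq p\text{ and }q\text{ is over }X\}.$$

Let $L\in S$. A pair $p$ over $L$ extends to an oracle in $\mathbf a$ and a text for $L$. So $H(q)=L$ for some $q\succeq p$ over $L$, which gives (E1). The set of all $q$ over $L$ with $H(q)\not\subseteq L$ is r.e., because $L$ is recursive. If (E2) failed, this set would be dense. Lemma 2.1 would then give an oracle in $\mathbf a$ with which $M$ does not learn $L$.

Now let $C(i,\tau)$ be empty if $\tau$ is not over $W_i$. Otherwise let it be the class of all $B$ such that $W_{M^B(\rho)}=W_i$ for every $\rho\succeq\tau$ over $W_i$. Inequality of r.e. sets is r.e. in $K$, so these classes are uniformly $K$-closed. Hence
$$R=\{(i,\mathrm{cont}(\tau)):C(i,\tau)\text{ meets }\mathbf a\}\le_e\Theta(\mathbf a).$$

Condition (T1) is the locking sequence argument of Blum and Blum [3]. Let $W_i\in S$ and $B\in\mathbf a$. If $B$ were in no $C(i,\tau)$, one could alternately extend the data to obtain a wrong conjecture and append the next symbol of a text for $W_i$. Then $M^B$ would fail on the resulting text.

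For (T2), let $B\in C(i,\tau)\cap\mathbf a$ and $\mathrm{cont}(\tau)\subseteq L\subseteq W_i$ with $L\in S$. On a text for $L$ which extends $\tau$, almost all conjectures of $M^B$ enumerate $W_i$. Thus $L=W_i$. ∎

The next theorem shows that computing fast-growing functions destroys the use of a degree. Its proof approximates a $K$-recursive search by a function which escapes domination, a method due to Jockusch and Posner [9]. The misleading oracle must also compute the given degree. For this reason its odd positions are reserved for markers.

**Theorem 3.3** *If $\mathbf a$ is not $K$-bounded, then every $S\in\mathrm{Bc}[\mathbf a]$ has a $\Sigma^0_3$ tell-tale relation.*

**Proof** Let $M$ be the learner and fix $A\in\mathbf a$. An extension of a pair is *quiet* if all new oracle bits at odd positions are $0$. Let $R$ contain $(i,\mathrm{cont}(\tau))$ whenever some pair $p=(\beta,\tau)$ over $W_i$ satisfies
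$$H(q)=W_i\quad\text{for all quiet extensions }q\text{ of }p\text{ over }W_i.$$
The displayed condition is $\Pi^0_2$, so $R$ is $\Sigma^0_3$.

For (T2), let $p$ be such a pair and let $\mathrm{cont}(\tau)\subseteq L\subseteq W_i$ with $L\in S$. Extend $\beta$ to the oracle which agrees with $\{2x:x\in A\}$ from position $|\beta|$ on, and extend $\tau$ to a text for $L$. The oracle has degree $\mathbf a$, and all conjectures from $p$ on enumerate $W_i$. So $L=W_i$.

Suppose that (T1) fails for $L\in S$. Then every $p$ over $L$ has a quiet extension $\pi(p)$ over $L$ with $H(\pi(p))\ne L$, and $\pi$ can be chosen $K$-recursive. Let $\pi_t$ be a recursive approximation to $\pi$. Since $L$ is recursive, one may assume that $\pi_t(p)$ is always a quiet extension of $p$ over $L$, by replacing any other value with $p$.

Assign codes $[p]$ to pairs effectively, so that proper extensions have larger codes. Let $h(n)$ be the least stage from which $\pi_t(p)$ is constant for all $p$ over $L$ with $[p]\le n$. Then $h\le_T K$. Hence some nondecreasing $g\le_T A$ satisfies $g(n)>h(n)$ for infinitely many $n$.

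Fix a recursive text $u$ for $L$. For a pair $q$, obtain $q*s$ as follows. If the length of $q$ is odd, first append the oracle bit $0$ and the symbol $\#$. Then append the oracle bits $A(s),1$ and the symbols $u(s),\#$. Starting with the empty pair $p_0$, define
$$t_s=\min\{t:t\ge g([\pi_t(p_s)*s])\},\qquad p_{s+1}=\pi_{t_s}(p_s)*s.$$
The number $t_s$ exists because $\pi_t(p_s)$ converges. The $p_s$ converge to an oracle $B\le_T A$ and a text $T$ for $L$. The bits of $A$ are exactly those bits of $B$ which immediately precede a $1$ at an odd position. So $B\in\mathbf a$.

If $g(n)>h(n)$ and $[p_s]\le n<[p_{s+1}]$, then
$$t_s\ge g([p_{s+1}])\ge g(n)>h(n),$$
and therefore $\pi_{t_s}(p_s)=\pi(p_s)$. This happens for infinitely many $s$. Thus $M^B$ makes infinitely many wrong conjectures on $T$, a contradiction. ∎

## 4 Learning inside Bounded Degrees

All members of a $K$-bounded degree describe its profile by one and the same formula.

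**Lemma 4.1** *Let $\mathbf a$ be $K$-bounded and $X\le_e\Theta(\mathbf a)$. There is a recursive function $c$ such that, for all $B\in\mathbf a$ and all $x$,*
$$x\in X\iff(\exists w)\,[B\in P_{c(x,w)}].$$

**Proof** Let $d\le_T K$ witness that $\mathbf a$ is $K$-bounded. For $v=\langle i,j,m\rangle$ let $J(e,v)$ be the class of all $B$ such that

- $\Phi_i^B$ is the characteristic function of a set $Y\in P_e$;
- $\Phi_j^Y=B$;
- both computations take at most $d(y)+m$ steps on each input $y$.

Because of the time bounds, any violation can be recognized from a finite prefix of $B$ by a $K$-recursive search. So the $J(e,v)$ are uniformly $K$-closed.

Let $B\in\mathbf a$. If $B\in J(e,v)$, then $Y$ witnesses $e\in\Theta(\mathbf a)$. Conversely, let $Y\in P_e\cap\mathbf a$. The running times of reductions between $B$ and $Y$ are $\mathbf a$-recursive, so they are bounded by $d+m$ for some $m$. Thus
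$$e\in\Theta(\mathbf a)\iff(\exists v)\,[B\in J(e,v)].\tag{1}$$

Now let $X=E(\Theta(\mathbf a))$. Suppose that $w$ codes an axiom $(x,\{e_1,\dots,e_l\})$, a stage by which it has entered $E$, and numbers $v_1,\dots,v_l$. Then let $P_{c(x,w)}=\bigcap_{k=1}^lJ(e_k,v_k)$. For all other $w$ let $P_{c(x,w)}$ be empty. ∎

If $B\le_T K$, the right side of (1) is $\Sigma^0_2(K)$. So *every $K$-bounded degree below $\mathbf 0'$ has a $\Sigma^0_3$ profile*. In particular $\Theta(\mathbf 0)\equiv_e\mathrm{Tot}$.

The learner has no access to $K$ and cannot test whether its oracle lies in $P_e$. It can, however, write a prefix of the oracle into its conjecture and let the conjectured program carry out the test. This is where semantic convergence is used.

**Theorem 4.2** *Let $\mathbf a$ be $K$-bounded. A class $S$ of recursive languages is in $\mathrm{Bc}[\mathbf a]$ iff it has an envelope system and a tell-tale relation $R\le_e\Theta(\mathbf a)$.*

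**Proof** One direction is Theorem 3.2. For the other, take $c$ from Lemma 4.1 with $X=R$. Let $B\in\mathbf a$, let $T$ be a text for $L\in S$, and put $D_n=\mathrm{cont}(T|n)$.

(a) *Testing the oracle.* The statement $\gamma\notin W_e^K$ is $\Pi^0_2$. So there is a recursive $r$ such that $W_{r(e,\gamma)}$ is infinite iff $\gamma\notin W_e^K$. Say that $B$ *passes test $e$ at step $n$* if $W_{r(e,\gamma)}$ has at least $n$ elements for every $\gamma\preceq B|n$. This is an r.e. property of $e$ and $B|n$. If $B\in P_e$, then $B$ passes at every step. Otherwise it passes at only finitely many steps.

(b) *Admitting elements.* Let $Q_n$ consist of $D_n$ and of all $z$ for which there is a triple $(i,F,w)$ with code at most $z$ such that
$$F\subseteq D_n,\qquad D_n\cup\{z\}\subseteq W_i,\qquad B\text{ passes test }c((i,F),w)\text{ at step }n.$$
An r.e. index of $Q_n$ can be computed from $B|n$ and $T|n$. These sets have two properties.

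(Q1) $L\subseteq Q_n$ for almost all $n$.

To see this, take $(i,F)$ from (T1) and $w$ with $B\in P_{c((i,F),w)}$. Once $F\subseteq D_n$, this triple admits all elements of $L$ from its code on. The finitely many smaller elements eventually lie in $D_n$.

(Q2) Every $z\notin L$ lies in only finitely many $Q_n$.

Only finitely many triples can admit $z$. Suppose that one of them, $(i,F,w)$, does so infinitely often. Then $F\subseteq L$ and $L\cup\{z\}\subseteq W_i$. By (a), also $B\in P_{c((i,F),w)}$, so $(i,F)\in R$. This contradicts (T2).

(c) *The conjectures.* Let $I_{k,s}(X)$ be the set of all $x<s$ with the following property: for every $j\le k$ with $F_j\subseteq X$, some axiom $(x,F)$ with $F\subseteq X$ enters $E_j$ within $s$ steps. These finite sets increase with $s$. For fixed $k$ and $s$ they are computed from finitely many bits of $X$. At step $n$ the learner outputs an index of the r.e. set
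$$U_n=\bigcup\{I_{k,s}(D_n):k,s\in\mathbb N\text{ and }I_{k,s}(D_n)\subseteq Q_n\}.$$

Take $j_0$ from (E2). Consider only $n$ so large that $F_j\subseteq D_n\Leftrightarrow F_j\subseteq L$ for all $j\le j_0$. For $k\ge j_0$ one has
$$I_{k,s}(D_n)\subseteq E_{j_0}(L)\subseteq L.\tag{2}$$
By (E1), for large $n$ every $j\le j_0$ with $F_j\subseteq L$ satisfies $L\subseteq E_j(D_n)$. Then $\bigcup_sI_{j_0,s}(D_n)=L$. Together with (Q1) this gives $L\subseteq U_n$ for almost all $n$.

For the reverse inclusion, (2) leaves only the finitely many $k<j_0$. For these, $I_{k,s}(D_n)\subseteq I_{k,s}(L)$. If all $I_{k,s}(L)$ are subsets of $L$, then $k$ contributes nothing outside $L$. Otherwise let $s_k$ be least with $I_{k,s_k}(L)\not\subseteq L$, and choose $z_k\in I_{k,s_k}(L)\setminus L$. For almost all $n$, this $z_k$ is in $I_{k,s_k}(D_n)$ and, by (Q2), not in $Q_n$. Then only the stages $s<s_k$ contribute to $U_n$, and they contribute subsets of $L$. Hence $U_n=L$ for almost all $n$. ∎

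Every subclass of a uniformly recursive family $L_0,L_1,\dots$ has an envelope system. Let $F_j=\emptyset$, and let $E_j(X)$ be $L_j$ if $X\subseteq L_j$ and $\mathbb N$ otherwise. For (E1) take $D=\emptyset$ if $L\subseteq L_j$, and a singleton from $L\setminus L_j$ if not. For (E2) take $j$ with $L_j=L$.

This applies to the following standard variation of Gold's example [7]. For $Z\subseteq\mathbb N$ let
$$S_Z=\{N_z:z\in Z\}\cup\{D:D\text{ is a finite nonempty subset of some }N_z\text{ with }z\notin Z\}.$$

**Theorem 4.3** *Let $\mathbf a$ and $\mathbf b$ be $K$-bounded. Then $S_Z\in\mathrm{Bc}[\mathbf a]$ iff $Z\le_e\Theta(\mathbf a)$. Furthermore, $\mathrm{Bc}[\mathbf a]\subseteq\mathrm{Bc}[\mathbf b]$ iff $\Theta(\mathbf a)\le_e\Theta(\mathbf b)$.*

**Proof** Choose indices of the columns and of the finite sets effectively. The tuples $(\text{index of }N_z,\emptyset)$ for $z\in Z$ and $(\text{index of }D,D)$ for finite $D$ form a tell-tale relation for $S_Z$. It is enumeration reducible to $Z$.

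Conversely, let $R$ be any tell-tale relation for $S_Z$. Then
$$z\in Z\iff(\exists(i,F)\in R)\,[F\subseteq N_z\text{ and }W_i=N_z].$$
The forward implication is (T1). If $z\notin Z$, such a tuple would violate (T2) for the language $F\cup\{\langle z,0\rangle\}$. Since "$W_i=N_z$" is $\Pi^0_2$, it follows that $Z\le_e R\oplus\mathrm{Tot}$. Theorem 4.2 now gives the first assertion.

If $\Theta(\mathbf a)\le_e\Theta(\mathbf b)$, the inclusion follows from Theorem 4.2. If the inclusion holds, apply the first assertion to $Z=\Theta(\mathbf a)$, first for $\mathbf a$ and then for $\mathbf b$. ∎

**Theorem 4.4** *A Turing degree $\mathbf a$ helps to Bc-learn some class of recursive languages iff $\mathbf a$ is $K$-bounded and $\Theta(\mathbf a)$ is not $\Sigma^0_3$.*

**Proof** For $K$-bounded $\mathbf a$, apply Theorem 4.3 with $\mathbf b=\mathbf 0$. Otherwise, Theorems 3.2 and 3.3 give every $S\in\mathrm{Bc}[\mathbf a]$ an envelope system and a tell-tale relation $R\le_e\mathrm{Tot}$. So $S\in\mathrm{Bc}[\mathbf 0]$ by Theorem 4.2. ∎

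**Theorem 4.5** *If $\mathbf a\le\mathbf 0'$ or $\mathbf a\ge\mathbf 0'$, then $\mathrm{Bc}[\mathbf a]=\mathrm{Bc}[\mathbf 0]$. The same holds for the degree of Lebesgue almost every set.*

**Proof** A degree above $\mathbf 0'$ is not $K$-bounded. A $K$-bounded degree below $\mathbf 0'$ has a $\Sigma^0_3$ profile.

For each of the countably many $d\le_T K$, consider the sets $A$ such that $d$ dominates all $A$-recursive functions. By the zero-one law they form a class of measure $0$ or $1$. The null classes can be ignored, so fix a $d$ for which the measure is $1$. The classes $J(e,v)$ depend only on $d$, and so (1) holds for almost every set and its degree.

For each $e$, the event $e\in\Theta(\deg A)$ also has measure $0$ or $1$. Hence almost every $A$ has the profile
$$\{e:(\exists v,k)\,[J(e,v)\text{ has measure at least }2^{-k}]\}.$$
The condition in brackets is $\Pi^0_1(K)$, so this set is $\Sigma^0_3$. ∎

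## 5 Degrees which Help

It remains to construct $K$-bounded degrees with prescribed profiles. The first step is a finite extension construction in the style of Kleene and Post [11]. For $G\subseteq\mathbb N$ let $\mathrm{fin}(G)=\{z:G\cap N_z\text{ is finite}\}$.

**Lemma 5.1** *There is a $K$-recursive sequence of nonempty binary strings $\alpha_n^0,\alpha_n^1$ with $|\alpha_n^0|=|\alpha_n^1|$ such that the sets $\Lambda(G)=\alpha_0^{G(0)}\alpha_1^{G(1)}\cdots$ satisfy:*

*(a) every $\Lambda(G)$ has $K$-bounded degree;*

*(b) $\Lambda(G)\equiv_T\Lambda(\tilde G)$ iff $G$ and $\tilde G$ differ only finitely;*

*(c) $\mathrm{fin}(G)\le_e\Theta(\deg\Lambda(G))$.*

**Proof** At stage $n$ the strings $\Lambda(\nu)=\alpha_0^{\nu(0)}\cdots\alpha_{n-1}^{\nu(n-1)}$, for $\nu\in\{0,1\}^n$, are defined and have a common length $\ell$. Start with $\alpha^0=0$ and $\alpha^1=1$. For each $\nu\in\{0,1\}^n$, $a\in\{0,1\}$ and $e\le n$ in turn, perform the following two steps. After each step, pad the shorter of $\alpha^0,\alpha^1$ with zeros.

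(I) Ask $K$ whether $\Phi_e^{\Lambda(\nu)\alpha^a\gamma}(n)$ converges for some string $\gamma$. If so, append such a $\gamma$ to $\alpha^a$ and record the output.

(II) Let $x=\ell+|\alpha^a|$. Ask $K$ whether $\Phi_e^{\Lambda(\nu)\alpha^a\gamma}(x)$ converges for some $\gamma$. If so, append such a $\gamma$ to $\alpha^a$, and append to $\alpha^{1-a}$ a bit different from the output.

The final strings are $\alpha_n^0,\alpha_n^1$. Let $d(n)$ be the largest recorded output, or $0$ if there is none. Then $d\le_T K$.

(a) Let $\Phi_e^{\Lambda(G)}$ be total and $n\ge e$. Step (I) for $(G|n,G(n),e)$ receives a positive answer and records the value $\Phi_e^{\Lambda(G)}(n)$. So $d$ dominates this function.

(b) Finite changes to $G$ cause only finite changes to $\Lambda(G)$. Suppose that $G$ and $\tilde G$ differ infinitely often. Given $e$, choose $n\ge e$ with $G(n)\ne\tilde G(n)$. By step (II) for $(G|n,G(n),e)$, the value $\Phi_e^{\Lambda(G)}(x)$ is undefined or differs from $\Lambda(\tilde G)(x)$. Thus $\Lambda(\tilde G)\not\le_T\Lambda(G)$.

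(c) The classes $\{\Lambda(\tilde G):(\forall y\ge m)\,[\langle z,y\rangle\notin\tilde G]\}$ are $K$-closed uniformly in $z$ and $m$, since membership is a condition on each block separately. By (b), $z\in\mathrm{fin}(G)$ iff for some $m$ this class meets the degree of $\Lambda(G)$. ∎

**Theorem 5.2** *There is a degree $\mathbf a\le\mathbf 0''$ with $\mathrm{Bc}[\mathbf a]\ne\mathrm{Bc}[\mathbf 0]$. The difference is witnessed by a class consisting of finite sets and columns.*

**Proof** Let $\langle z,y\rangle\in G$ iff a new element enters $W_z^{K'}$ at step $y$. Then $\Lambda(G)\le_T K'$, and $Z=\mathrm{fin}(G)$ is $\Sigma^0_4$-complete. By Lemma 5.1 and Theorem 4.3, $S_Z$ is in $\mathrm{Bc}[\deg\Lambda(G)]$ but not in $\mathrm{Bc}[\mathbf 0]$. ∎

By Theorem 4.5, the bound $\mathbf 0''$ cannot be lowered to $\mathbf 0'$, and $\mathbf 0''$ itself does not help. The next theorem codes an arbitrary set into a degree while keeping all further information out of the profile.

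**Theorem 5.3** *For every set $Z$ there is a $K$-bounded degree $\mathbf a$ with $\Theta(\mathbf a)\equiv_e Z\oplus\mathrm{Tot}$.*

**Proof** For a binary string $\nu$ and a finite set $F$, let $[\nu,F]$ be the class of all $G\succeq\nu$ which have no element $x\ge|\nu|$ in $\bigcup_{z\in F}N_z$. Call $(\nu,F)$ a *condition* if $F\subseteq Z$. Say that $(\nu,F)$ *forces* $k$ if $\Lambda(G)\in P_k$ for all $G\in[\nu,F]$.

Forcing $k$ means that $\Lambda(\eta)$ has no prefix in $W_k^K$ whenever $\eta$ is a prefix of a member of $[\nu,F]$. So forcing is a $\Pi^0_1(K)$, that is $\Pi^0_2$, relation of $\nu$, $F$ and $k$. It does not depend on $Z$.

Build a sequence of conditions whose classes decrease and whose strings grow without bound. Dovetail the following tasks.

- For each $z\in Z$, add $z$ to $F$.
- For each $z\notin Z$, infinitely often extend $\nu$ by zeros followed by a $1$ at a position in $N_z$. This is permitted because $z\notin F$.
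- For each $k$, check whether the current condition forces $k$. If it does not, choose $\tilde G\in[\nu,F]$ with $\Lambda(\tilde G)\notin P_k$. Lengthen $\nu$ along $\tilde G$ until $\Lambda(\nu)$ has a prefix in $W_k^K$.

Let $G$ be the limit and let $\mathbf a$ be the degree of $\Lambda(G)$. Then $\mathrm{fin}(G)=Z$. By Lemma 5.1, $\mathbf a$ is $K$-bounded and $Z\oplus\mathrm{Tot}\le_e\Theta(\mathbf a)$.

For the converse reduction take $c$ from Lemma 4.1 with $X=\Theta(\mathbf a)$. It suffices to prove
$$e\in\Theta(\mathbf a)\iff(\exists w,\nu,F)\,[F\subseteq Z\text{ and }(\nu,F)\text{ forces }c(e,w)],$$
since the right side defines an enumeration reduction to $Z\oplus\mathrm{Tot}$.

If $e\in\Theta(\mathbf a)$, then $\Lambda(G)\in P_{c(e,w)}$ for some $w$. So the current condition forced $c(e,w)$ when this index was treated.

Now let any condition $(\nu,F)$ force $c(e,w)$. As $F\subseteq\mathrm{fin}(G)$, the class $[\nu,F]$ contains a finite variant $\tilde G$ of $G$. Then $\Lambda(\tilde G)$ has degree $\mathbf a$ and lies in $P_{c(e,w)}$. By Lemma 4.1, $e\in\Theta(\mathbf a)$. ∎

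**Theorem 5.4** *A class of recursive languages belongs to $\mathrm{Bc}[\mathbf a]$ for some $\mathbf a$ iff it has an envelope system and satisfies Angluin's condition. For subclasses of uniformly recursive families, Angluin's condition alone is necessary and sufficient.*

**Proof** Necessity is Theorem 3.2. For sufficiency take a tell-tale relation $R$, apply Theorem 5.3 with $Z=R$, and use Theorem 4.2. Subclasses of uniformly recursive families have envelope systems by the remark after Theorem 4.2. ∎

The last theorem collects the results into a description of the whole inclusion structure.

**Theorem 5.5** *For classes of recursive languages, the collections $\mathrm{Bc}[\mathbf a]$, ordered by inclusion, form a partial order isomorphic to the enumeration degrees greater than or equal to that of $\mathrm{Tot}$.*

**Proof** By Theorem 4.4, each such collection is $\mathrm{Bc}[\mathbf a]$ for some $K$-bounded $\mathbf a$. Assign to it the enumeration degree of $\Theta(\mathbf a)$. By Theorem 4.3 this is a well-defined order embedding. Its values lie above the degree of $\mathrm{Tot}$, and by Theorem 5.3 every such degree is a value. ∎

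Theorem 5.2 also refutes the analogue of the theorem of Kaufmann and Stephan for Bc-learning of arbitrary r.e. languages from text. The exact characterizations, however, are proved only for recursive languages, since the proof of (E2) must recognize elements outside the target. Whether further degrees help when nonrecursive languages are admitted is left open.
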